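# Parametric Trace Ratio Values in Almost Linear Time After Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many dimensionality reduction algorithms lead to a trace ratio (TR) problem whose two $m\times m$ matrices depend on tuning parameters. The decomposed Newton's method (DNM) of Jia, Nie, and Zhang spends $O(m^3)$ operations on a local model of the eigenvalues, and its convergence theorem states that the resulting update increases without passing the optimum. In this paper, we construct a model that is accurate everywhere. Let the two matrices be positive-semidefinite polynomials, of fixed degree, in a fixed number $s\ge1$ of parameters ranging over a cube. For any fixed $\eta>0$, a randomized preprocessing step builds the model in $m^{s+2+\eta}$ operations. With high probability, a single update of cost $m^{1+\eta}$ then returns the optimum TR value within a factor $1-\epsilon$. This holds for every parameter value and reduced dimensionality whose conditioning is bounded by a given $\kappa$, and the transform matrix is returned in factored form. The costs omit factors polylogarithmic in $m\kappa/\epsilon$ and refer to exact arithmetic with cubic-cost eigenvalue decomposition. The eigenvalues need not be simple or separated.

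**Index Terms**—Dimensionality reduction, trace ratio (TR), decomposed Newton's method, parametric eigenvalue problem.

## I. INTRODUCTION

Linear discriminant analysis and many related algorithms look for an $m\times d$ matrix $W$ with orthonormal columns that maximizes $\mathrm{Tr}[W^TS_pW]/\mathrm{Tr}[W^TS_lW]$. This trace ratio (TR) problem is seldom solved only once. The dimensionality $d$ has to be selected, and the matrices often contain tuning parameters $\alpha$, such as the weight of a graph regularizer in semi-supervised learning [9].

The standard solvers find the optimum value $\lambda^*$ as the zero of the sum of the $d$ largest eigenvalues of $S_p-\lambda S_l$. Guo *et al.* [2] used bisection, and the iterative trace ratio (ITR) algorithm of Wang *et al.* [3] amounts to Newton's method. Jia, Nie, and Zhang [1] proposed the decomposed Newton's method (DNM), which linearizes each eigenvalue separately. Assuming simple eigenvalues, they proved that a DNM update from $\lambda_t<\lambda^*$ satisfies $\lambda_t<\lambda_{t+1}\le\lambda^*$ and is no smaller than the ITR update. Later work established convergence rates and faster iterations [4]–[8]. All these methods return to the $m\times m$ matrices whenever $\lambda$ or $\alpha$ changes.

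In this paper, we replace the local model of DNM by a global one. The table below compares the two for one tuning parameter. Here $\eta>0$ is any fixed number, and polylogarithmic factors are omitted.

| | DNM [1] | This paper |
|---|---|---|
| Building the model | $m^3$ | $m^{3+\eta}$, randomized |
| Evaluating the model | $m$ | $m^{1+\eta}$ |
| Where it is accurate | one $\alpha$, near $\lambda_t$ | all $\alpha$, all $\lambda\ge0$ |
| Result of one update | $\lambda_t<\lambda_{t+1}\le\lambda^*$ | $(1-\epsilon)\lambda^*\le\hat\lambda\le\lambda^*$ |
| Simple eigenvalues | assumed | not assumed |

With $s$ parameters, only the first entry changes, to $m^{s+2+\eta}$. The dependence on the parameters must be polynomial of fixed degree, and the omitted factors involve a conditioning bound. The results are asymptotic and hold in exact arithmetic. They accelerate a family of TR problems, and do not accelerate a single isolated problem.

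Section II defines the problem and reviews previous work. Section III shows that the eigenvectors lie locally near small subspaces, derives the new method, and proves its guarantee. Section IV relates it to other methods, and Section V concludes.

## II. THE PARAMETRIC TRACE RATIO PROBLEM

### A. Trace Ratio and Trace Difference

Fix integers $s,g\ge1$ and a number $\eta\in(0,1)$. All implied constants, including those in exponents, depend only on $s,g,\eta$. Matrix norms are spectral norms, and $0<\epsilon<1/2$.

*Definition 1 (Parametric Trace Ratio):* Let $S_p(\alpha)$ and $S_l(\alpha)$ be real symmetric $m\times m$ matrix polynomials of degree at most $g$. Assume that, for $\alpha\in[-1,1]^s$, both are positive semidefinite and scaled to have trace at most one. For $1\le d<m$, the TR problem is
$$\lambda^*=\lambda^*(\alpha,d)=\max_{W^TW=I_d}\frac{\mathrm{Tr}[W^TS_p(\alpha)W]}{\mathrm{Tr}[W^TS_l(\alpha)W]}.\tag{1}$$
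For $\kappa\ge1$, the pair $(\alpha,d)$ is *$\kappa$-admissible* if $\mathrm{Tr}[S_p(\alpha)]$ and the sum of the $d$ smallest eigenvalues of $S_l(\alpha)$ are both at least $1/\kappa$.

If $S_p\ne0$ and $\operatorname{rank}S_l>m-d$, which is the rank assumption of [1], the pair is admissible for some $\kappa$. We recall the following equivalence.

*Theorem 1 [2]:* For an admissible pair, $\lambda^*$ is the unique zero of the strictly decreasing trace difference function
$$f(\lambda)=\max_{W^TW=I_d}\mathrm{Tr}[W^T(S_p(\alpha)-\lambda S_l(\alpha))W].\tag{2}$$

By Ky Fan's principle, $f(\lambda)$ is the sum of the $d$ largest eigenvalues of $S_p-\lambda S_l$.

We count exact real arithmetic operations, comparisons, and uniform random draws. As in the analysis of DNM, eigenvalue decompositions are exact. A decomposition of order $n$, or the roots of a polynomial of degree $n$, is charged $O(n^3)$.

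### B. Previous Works

Let $\beta_i,w_i$ be the eigenpairs of $S_p-\lambda_tS_l$. DNM takes $\lambda_{t+1}$ to be the zero of
$$\hat f_D(\lambda)=\max_{|J|=d}\sum_{i\in J}\big[\beta_i-(\lambda-\lambda_t)w_i^TS_lw_i\big].\tag{3}$$
Its convergence theorem [1, Th. 2] rests on the inequality $\hat f_D\le f$. ITR keeps $J$ fixed at the $d$ leading indices.

Zhang, Liao, and Ng proved that ITR converges globally at a linear rate, and locally at a quadratic rate under an eigenvalue gap [5]. They also proved superlinear convergence without a gap [6]. For sufficiently smooth fractional programs, Chen, Zheng, and Xia obtained an average order of at least $\sqrt5$ [7]. Lanczos and Davidson methods reduce the cost for large problems [4], [8]. For dense matrices, each of these methods still needs at least of the order of $m^2$ operations at every new $\alpha$.

## III. THE GLOBAL DECOMPOSED METHOD

### A. Properties of the Eigenvectors

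Put $k=s+2$ and $L=\lceil\log_2(m/\epsilon)\rceil$. Let $\Omega=[-1,1]^k$, with volume normalized to one. The polynomials of degree at most $j$ on $\Omega$ form a space of dimension $N_j=\binom{j+k}{k}$. We use three published facts.

- **F1** [10]. In a fixed number of variables, one can decide whether a set given by polynomial inequalities is empty, and find a point in it if it is not. The number of operations is polynomial in the size of the description and in the degrees. The same holds for maximizing a rational function without poles on a compact set of this kind.
- **F2** [11]. Let a compact set span $\mathbb R^N$. With $N^{O(1)}$ operations and linear maximizations over the set, one can find $N$ of its elements such that every element is a combination of them with coefficients in $[-2,2]$.
- **F3** [12]. If $P$ has degree at most $D$ and $\max_\Omega|P|\ge1$, then $\operatorname{vol}\{x\in\Omega:|P(x)|\le y\}\le4k\,y^{1/D}$.

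We first make the range of $\lambda$ bounded. For $u=(\alpha,\tau)\in[-1,1]^{s+1}$, let
$$K_0(u)=\tfrac18\big[(1-\tau)S_p(\alpha)-(1+\tau)S_l(\alpha)\big].$$
Then $\|K_0\|\le1/4$, and $K_0$ is $O(1)$-Lipschitz by Markov's inequality for polynomials. Moreover,
$$K_0(u)=\frac{S_p-\lambda S_l}{4(1+\lambda)}\quad\text{for }\tau=\frac{\lambda-1}{\lambda+1}.\tag{4}$$

Let $\rho$ be a sufficiently small constant multiple of $\epsilon/m$. Draw $\omega$ uniformly from $[0,\rho]^m$, and set
$$K(u)=K_0(u)+\operatorname{diag}(\omega),\qquad M(x)=K(u)-\mu I,\qquad x=(u,\mu)\in\Omega .$$
Thus $\|K\|\le1/2$, $\|M\|\le2$, and $M$ has degree at most $g+1$.

Divide $[-1,1]^{s+1}$ into $2^{O(L)}$ equal cubes of side at most $\rho$. Choose one uniformly random offset, independent of $\omega$, and mark the point with this offset in every cube. The marked points form a grid $\mathcal G$, which is never listed explicitly.

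The first lemma is an estimate of Minami type [13], for which we give a direct proof.

*Lemma 1:* There is $\gamma=2^{-O(L)}\le1$ such that, with probability at least $1-\epsilon/2$:

(a) for every $x\in\Omega$, at most $k$ singular values of $M(x)$ are below $\gamma$;

(b) for every $u\in\mathcal G$, the eigenvalues of $K(u)$ are at least $\gamma$ apart.

*Proof:* Fix a symmetric matrix $B$, and write $B_\omega=B+\operatorname{diag}(\omega)$. Suppose that $B_\omega$ has $j$ eigenvalues in $[-2\gamma,2\gamma]$, with orthonormal eigenvectors forming $Y$. Choose a set $J$ of $j$ rows that maximizes $|\det Y_J|$, and put $Z=YY_J^{-1}$. By Cramer's rule, the entries of $Z$ have modulus at most one. Hence
$$Z_J=I,\qquad\|Z\|=\|Y_J^{-1}\|\le\sqrt{jm},\qquad\|B_\omega Z\|\le2\gamma\sqrt{jm}.$$
If $\omega'$ agrees with $\omega$ outside $J$ and admits such a matrix $Z'$, then
$$\operatorname{diag}(\omega_J-\omega'_J)=Z'^TB_\omega Z-(B_{\omega'}Z')^TZ$$
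has norm at most $4jm\gamma$. Given the other coordinates, $\omega_J$ is therefore confined to a cube of this side. Summing over $J$ bounds the probability of the event by $(4jm^2\gamma/\rho)^j$.

For (a), take $O(\gamma^{-k})$ points such that every value of $M$ is within $\gamma$ of its value at one of them, and use $j=k+1$. For (b), use $j=2$ at the points with $u\in\mathcal G$ and $\mu\in\gamma\mathbb Z\cap[-1,1]$. The total failure probability is at most $2^{O(L)}\gamma$. ■

We now fix the remaining parameters:
$$q=c_1L^2,\quad r=\big\lceil q^{(k^2+k+2)/\eta}\big\rceil,\quad D=c_2rq^{k-1},\quad\Lambda=N_{q^2D},\quad\delta=2^{-q/7}.$$
The integer $c_2$ depends only on $k,g$ and is specified in Lemma 4. The integer $c_1$ is chosen last and is sufficiently large. Then $r,D,\Lambda=q^{O(1)}$, with constants independent of $c_1$, and
$$q\Lambda\le r^{k+\eta},\qquad q(q^2D+1)\le r^{1+\eta}.\tag{5}$$

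Let $e(x)\in\mathbb R^{N_D}$ list the orthonormal product Legendre polynomials of total degree at most $D$. On $\Omega$, we have $1\le\|e(x)\|\le D^{O(1)}$. For an invertible matrix $A$ of order $N_D$, define
$$\psi(x)=\frac{Ae(x)}{\|Ae(x)\|},\qquad\angle(x,z)=\arccos|\langle\psi(x),\psi(z)\rangle|.$$
This angle satisfies the triangle inequality. Let $a\in(0,\pi/2)$ be given by $\cos a=1-1/(2q)$. Then $q^{-1/2}\le a\le\pi/42$ and $\cos^qa\ge1/2$.

The next two lemmas hold for every $A$. The first uses the familiar rank argument for entrywise powers [14].

*Lemma 2:* A subset of $\Omega$ whose pairwise angles exceed $a/2$ has at most $\Lambda$ points. If it lies on a line, it has at most $q^2D+1$ points.

*Proof:* Consider the matrix with entries $\langle\psi(x_i),\psi(x_j)\rangle^{q^2}$. After scaling the columns, each row lists values of a polynomial of degree at most $q^2D$. The rank is therefore at most $\Lambda$, and at most $q^2D+1$ for collinear points.

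The diagonal entries equal one. The other entries have modulus at most $\cos^{q^2}(a/2)\le \exp(-q/8)<1/\Lambda$. Every principal submatrix of order at most $\Lambda+1$ is thus strictly diagonally dominant, and hence nonsingular. Both claims follow. ■

Let $U$ be an $m\times n$ matrix with orthonormal columns. The columns of all coefficients of $M(x)U$ span a space of dimension $O(n)$. Write $M_U(x)$ for $M(x)U$ expressed in an orthonormal basis of this space. It has $O(n)$ rows and satisfies $\|M_U(x)w\|=\|M(x)Uw\|$. By the min–max principle, it inherits property (a).

For $z\in\Omega$, define a polynomial and a *cap* by
$$\ell_z(x)=\langle Ae(x),\psi(z)\rangle,\qquad C_z=\{x\in\Omega:\angle(x,z)\le a\}.$$
On $C_z$, we have $|\ell_z|^q\ge\|Ae\|^q/2$.

The cap has positive volume, so the functions $P/\ell_z^q$ with $\deg P\le qD$ form a space of dimension $N_{qD}$ on it. Apply F1 and F2 to their evaluation vectors. This gives a set $X_z\subset C_z$ of $N_{qD}\le\Lambda$ points such that every vector $F$ of these functions satisfies
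$$\max_{C_z}\|F\|\le2\sqrt\Lambda\,\|F\|_z,\qquad\|F\|_z^2:=\sum_{x\in X_z}\|F(x)\|^2.\tag{6}$$
Define a quadratic form on $\mathbb R^n$ by the least-squares problem
$$G_z(v)=\min_y\Big\{\delta^{-2}\big\|v-M_U^Ty/\ell_z^q\big\|_z^2+\gamma^2\big\|y/\ell_z^q\big\|_z^2\Big\},\tag{7}$$
where $y$ ranges over vector polynomials of degree at most $qD-g-1$. Let $V_z$ be the span of the eigenvectors of $G_z$ with eigenvalues above $32\Lambda^4$.

The following lemma is the central step. It says that $V_z$ nearly contains every approximate null vector of $M_U$ over the cap, and that separated caps have a small total dimension.

*Lemma 3:* Let $n\ge qD$ and $\Gamma=12\Lambda^3/\gamma$. For all $x\in C_z$ and $w\in\mathbb R^n$,
$$\operatorname{dist}(w,V_z)\le\Gamma\big(\|M_U(x)w\|+\delta\|w\|\big).\tag{8}$$
If (a) holds and the pairwise angles in $\mathcal H\subset\Omega$ exceed $\pi/6$, then
$$\sum_{z\in\mathcal H}\dim V_z\le c_0\,n\,(qD)^{k-1},\tag{9}$$
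where $c_0$ depends only on $k$ and $g$.

*Proof:* Let $v\perp V_z$ be a unit vector. Take a minimizer $y$ in (7), and put $Y=y/\ell_z^q$. Since $G_z(v)\le32\Lambda^4$, (6) gives
$$\|v-M_U^TY\|\le\Gamma\delta,\qquad\|Y\|\le\Gamma\qquad\text{on }C_z.$$
Now (8) follows from $\langle v,w\rangle=\langle Y,M_Uw\rangle+\langle v-M_U^TY,w\rangle$.

We prove (9) in three steps. Write $N'=N_{qD}$ and $N''=N_{qD-g-1}$. By Lemma 2, $|\mathcal H|\le\Lambda$.

*Step 1: a dimension count.* Consider the functions $P/\|Ae\|^q$ with $\deg P\le qD-g-1$. Choose $x_1,\dots,x_{N''}\in\Omega$ that maximize the modulus of their interpolation determinant. The values at these points can be prescribed freely. By Cramer's rule, every vector $F$ of such functions satisfies
$$\max_\Omega\|F\|\le\sum_i\|F(x_i)\|.\tag{10}$$

Let $\mathcal Y$ consist of the vector polynomials $y$ of degree at most $qD-g-1$ such that each $y(x_i)$ lies in the span of the $n-k$ leading left singular vectors of $M_U(x_i)$. Then $\dim\mathcal Y=(n-k)N''$, and (a) gives
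$$\|M_U(x_i)^Ty(x_i)\|\ge\gamma\|y(x_i)\|.\tag{11}$$
Thus $y\mapsto M_U^Ty$ is injective on $\mathcal Y$. Among the $\mathbb R^n$-valued polynomials of degree at most $qD$, its image has codimension
$$R=n(N'-N'')+kN''=O\big(n(qD)^{k-1}\big),$$
where we used $n\ge qD$. Consequently,
$$\mathcal K=\Big\{(v_z)_{z\in\mathcal H}\in(\mathbb R^n)^{\mathcal H}:\sum_z\ell_z^qv_z=M_U^Ty\text{ for some }y\in\mathcal Y\Big\}$$
has codimension at most $R$.

*Step 2: localization.* Let $(v_z)\in\mathcal K$ have norm at most one, with corresponding $y$. On $\Omega$, we have $\|\sum_z\ell_z^qv_z\|\le\sqrt\Lambda\|Ae\|^q$. By (10) and (11),
$$\|y\|\le\Lambda^{3/2}\gamma^{-1}\|Ae\|^q\quad\text{on }\Omega .$$
If $x\in C_z$ and $z'\in\mathcal H\setminus\{z\}$, then $\angle(x,z')\ge\pi/7$. Since $\cos(\pi/7)<2^{-1/7}$, this gives $|\ell_{z'}(x)|^q\le\delta\|Ae(x)\|^q$. Dividing the identity that defines $\mathcal K$ by $\ell_z^q$, we obtain
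$$\|v_z-M_U^Ty/\ell_z^q\|\le2\sqrt\Lambda\,\delta,\qquad\|y/\ell_z^q\|\le2\Lambda^{3/2}/\gamma\qquad\text{on }C_z.$$
Hence $G_z(v_z)\le\Lambda(4\Lambda+4\Lambda^3)\le8\Lambda^4$.

*Step 3: distributing the codimension.* Let $\Pi$ be the orthogonal projector onto $\mathcal K^\perp$, with diagonal blocks $\Pi_{zz}$. Then $\sum_z\mathrm{Tr}[\Pi_{zz}]\le R$. Let $E_z$ be spanned by the eigenvectors of $\Pi_{zz}$ with eigenvalues at most $1/2$. Its codimension is at most $2\mathrm{Tr}[\Pi_{zz}]$.

A unit vector $v\in E_z$ can be written as $(I-\Pi_{zz})v'$ with $\|v'\|\le2$. Place $v'$ in position $z$, put zeros elsewhere, and project onto $\mathcal K$. The result has norm at most two, and its $z$th component is $v$. Step 2 gives $G_z(v)\le32\Lambda^4$. By the min–max principle, $\dim V_z\le2\mathrm{Tr}[\Pi_{zz}]$. Summation proves (9). ■

Lemma 3 still allows a few caps with large subspaces. We deal with them by changing $A$, using a rescaling of the kind that underlies Forster's theorem [15].

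Start from $A_0=I$ and perform $T=30qD$ rounds. Round $i$ uses $A=A_i$ and proceeds as follows.

1. Choose a maximal set of *centers* in $\Omega$ with pairwise angles above $a/2$. Compute $V_z$ for each center.
2. Call a center *light* if $\dim V_z\le n/r$, and *heavy* otherwise. A point is *covered* in this round if its angle to some light center is at most $a/2$.
3. Choose a maximal set $\mathcal H_i$ of heavy centers with pairwise angles above $\pi/6$. Let $Q_i$ be the orthogonal projector onto the span of $\{\psi(z):z\in\mathcal H_i\}$, and set $A_{i+1}=(I-Q_i/2)A_i$.

Finally, *retain* $q$ rounds, drawn independently and uniformly. We call this procedure $\mathrm{Split}(U)$.

*Lemma 4:* Given $M_U$ with $n\ge qD$, $\mathrm{Split}(U)$ takes $n^3q^{O(1)}$ operations. If (a) holds, the points covered in no retained round have expected volume at most $2^{1-q}$.

*Proof:* By F1, the centers can be found greedily, and by Lemma 2 there are at most $\Lambda$ in a round. Each problem (7) has $nq^{O(1)}$ equations and unknowns. This gives the cost.

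By (9), $|\mathcal H_i|\le c_0r(qD)^{k-1}=c_0D^k/c_2$. Choosing $c_2\ge10c_0k!$ makes this at most $N_D/10$. Therefore
$$\|A_T\|\ge|\det A_T|^{1/N_D}\ge2^{-T/10}.\tag{12}$$

No round increases $\|Ae(x)\|$. If $x$ is uncovered in round $i$, its angle to some member of $\mathcal H_i$ is at most $a/2+\pi/6\le\pi/4$. Then $\|Q_i\psi(x)\|^2\ge1/2$, and
$$\|A_{i+1}e(x)\|^2\le\tfrac58\|A_ie(x)\|^2.\tag{13}$$

Let $v$ be a leading unit right singular vector of $A_T$, and put $P=\langle v,e\rangle$. This polynomial has $L^2$ norm one, and $\|A_Te(x)\|\ge\|A_T\||P(x)|$. If $x$ is uncovered in at least $T/2$ rounds, (12) and (13) give
$$|P(x)|\le2^{T/10}(5/8)^{T/4}\|e(x)\|\le2^{-T/15}D^{O(1)}.$$
By F3, such points have volume $O(2^{-2q})\le2^{-q}$. Any other point is missed by all retained rounds with probability at most $2^{-q}$. ■

### B. The Proposed Method

We apply Split recursively to build a tree. The root has $U=I_m$, and a node of dimension $n<qD$ is a leaf. Any other node has one child for each light center $z$ of each retained round. The child has basis $UB_z$, where $B_z$ is an orthonormal basis of $V_z$.

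We store $B_z$, the compressed matrix $M_{UB_z}$, and the polynomials that define the angles in the retained rounds. The compressed matrix is computed from $M_UB_z$, so the product $UB_z$ need not be formed.

At any node, $M_U(u,\mu)=E(u)-\mu F$, where $F^TE(u)=U^TK(u)U$. A leaf can therefore compute Ritz values and refined Ritz vectors [16] from its own small matrices. Table I gives the method, with $\xi=2^{-q/8}$.

**TABLE I. THE GLOBAL DECOMPOSED METHOD**

> **Preprocessing:** Draw $\omega$ and the grid offset, and build the tree.
>
> **Evaluation at $(\alpha,d,\lambda)$:**
> 1. Compute $\tau$ from (4). Let $u\in\mathcal G$ be the marked point of a cube containing $(\alpha,\tau)$.
> 2. Start at the root. At each visited internal node and for each retained round, choose a maximal set of covered points on the line $\{u\}\times[-1,1]$ with pairwise angles above $a/2$. For each chosen point, visit the child of one light center within angle $a/2$ of it.
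> 3. At each visited leaf, compute the eigenvalues $\theta$ of $U^TK(u)U$. For each $\theta$, find a unit vector $c$ minimizing $\|M_U(u,\theta)c\|$. Accept $(\theta,Uc)$ if the minimum is at most $4\xi$.
> 4. Sort the accepted values, split them at gaps larger than $\gamma/2$, and keep one pair from each group. Denote the kept values by $\theta_1>\theta_2>\cdots$.
> 5. Return $\hat f(\lambda)=4(1+\lambda)\big(\sum_{i\le d}\theta_i-\epsilon/8\big)$. Also return the first $d$ vectors, in factored form, as $\hat W$.
>
> **Update:** Locate a sign change of $\hat f$ on $[0,2\kappa]$ by bisection.

Like (3), the new model is a lower bound on $f$ formed from the $d$ largest approximate eigenvalues. Its error, however, is small everywhere.

*Theorem 2 (Global Model):* For a family as in Definition 1, the preprocessing takes $m^{s+2+\eta}L^{O(1)}$ operations, and an evaluation takes $m^{1+\eta}L^{O(1)}$. With probability at least $1-\epsilon$, the following holds simultaneously for all $\alpha\in[-1,1]^s$, all $1\le d<m$, and all $\lambda\ge0$. There is $W$ with $W^TW=I_d$ and $\|\hat W-W\|\le\epsilon$ such that
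$$f(\lambda)-\epsilon(1+\lambda)\le\hat f(\lambda)\le\mathrm{Tr}[W^T(S_p-\lambda S_l)W]\le f(\lambda).\tag{14}$$

The factored matrix $\hat W$, or its transpose, can be applied to a vector in $m^2L^{O(1)}$ operations. If the preprocessing is extended to $m^{s+3+\eta}L^{O(1)}$ operations, $\hat W$ can be written out in $mdL^{O(1)}$ operations.

*Proof:* *Costs.* A node at depth $j$ has dimension at most $mr^{-j}$. Internal nodes have dimension at least $r$, so every depth satisfies $r^j\le m$, and in particular $j\le L$. By (5), there are at most $r^{(k+\eta)j}$ nodes at depth $j$. Since $k\ge3$, Lemma 4 bounds the preprocessing by
$$q^{O(1)}\sum_jr^{(k+\eta)j}(mr^{-j})^3\le m^{k+\eta}L^{O(1)}.$$

By Lemma 2 and (5), an evaluation visits at most $r^{1+\eta}$ children of a node, and hence $O(m^{1+\eta})$ nodes in all. Each visit costs $q^{O(1)}$, using F1 at internal nodes. Rounding and sorting fit within the same bound.

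Passing a vector through the visited tree costs $q^{O(1)}\sum_jr^{(1+\eta)j}(mr^{-j})^2\le m^2L^{O(1)}$. Forming all bases $U$ in advance costs $q^{O(1)}\sum_jr^{(k+\eta)j}m(mr^{-j})^2\le m^{k+1+\eta}L^{O(1)}$. After that, each column $Uc$ costs $O(mqD)$.

*Coverage.* Fix $\omega$ satisfying (a). Let $\mathcal E$ be the union, over all internal nodes, of the sets covered in no retained round. By Lemma 4, its expected volume is at most $2^{O(L)-q}$.

The tree is independent of the grid offset, and each grid point is uniform in its cube. The expected total length of $\mathcal E$ on the lines $\{u\}\times[-1,1]$, $u\in\mathcal G$, is therefore
$$2|\mathcal G|\,\mathbb E[\operatorname{vol}\mathcal E]\le2^{O(L)-q}.$$
For large $c_1$, this length is below $\delta$ except with probability at most $\epsilon/2$. From now on, assume this event and both conclusions of Lemma 1.

*Every eigenvector reaches a leaf.* Let $(\beta,w)$ be an eigenpair of $K(u)$, with $u\in\mathcal G$ and $\|w\|=1$. There is a point $x=(u,\mu)\in\Omega\setminus\mathcal E$ with $|\mu-\beta|\le\delta$.

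At each visited internal node, $x$ is covered in some retained round. By the maximality in step 2 of Table I, it is within angle $a/2$ of a chosen point. It therefore lies in the cap of a visited child. Follow such children down to a leaf.

Let $w_j$ be the orthogonal projection of $w$ onto the subspace at depth $j$, and put $h_j=\|w-w_j\|$. Then $h_0=0$ and $\|M(x)w_j\|\le\delta+2h_j$. By (8),
$$h_{j+1}+\delta\le(1+2\Gamma)(h_j+\delta).$$
At the leaf, this gives
$$h_j\le(3\Gamma)^L\delta=2^{O(L^2+L\log q)-q/7}\le\xi\tag{15}$$
for large $c_1$.

*Extraction.* Since $\|K(u)-\beta I\|\le1$, (15) gives a unit vector in the leaf subspace whose residual for $\beta$ is at most $2\xi$. Hence $U^TK(u)U$ has an eigenvalue $\theta$ within $2\xi$ of $\beta$. The same vector has residual at most $4\xi$ for $\theta$, so $\theta$ is accepted.

Conversely, every accepted value is within $4\xi$ of an eigenvalue of $K(u)$. For large $c_1$, $\xi$ is smaller than any prescribed constant multiple of $\gamma\rho/m$. By (b), every accepted vector is then within $O(\xi/\gamma)$ of a corresponding unit eigenvector, and step 4 keeps exactly one pair for each eigenvalue. Let $W$ consist of the $d$ leading exact eigenvectors, with matching signs. Then $\|\hat W-W\|\le\epsilon$.

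Finally, $\|K(u)-K_0(\alpha,\tau)\|=O(\rho)$. By Weyl's inequality and (4), both $f(\lambda)/(4(1+\lambda))$ and $\mathrm{Tr}[W^TK_0(\alpha,\tau)W]$ differ from $\sum_{i\le d}\theta_i$ by $O(m\rho)$. The choice of $\rho$ makes this at most $\epsilon/8$, which proves (14). ■

We can now strengthen the convergence theorem of DNM.

*Theorem 3 (Convergence in One Update):* Let the family be as in Definition 1, let $\kappa\ge1$, and put $L_\kappa=\log_2(m\kappa/\epsilon)$. After $m^{s+2+\eta}L_\kappa^{O(1)}$ operations of preprocessing, the following holds with probability at least $1-\epsilon$, simultaneously for all $\kappa$-admissible pairs $(\alpha,d)$.

One update takes $m^{1+\eta}L_\kappa^{O(1)}$ operations. It returns a number $\hat\lambda$ and a factored matrix within distance $\epsilon$ of some $W$ with orthonormal columns, where
$$(1-\epsilon)\lambda^*\le\hat\lambda\le\frac{\mathrm{Tr}[W^TS_pW]}{\mathrm{Tr}[W^TS_lW]}\le\lambda^*.\tag{16}$$

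*Proof:* Apply Theorem 2 with accuracy $\epsilon'=\epsilon/(4m\kappa^3)$. Every denominator in (1) lies in $[1/\kappa,1]$, and the largest numerator lies in $[1/(m\kappa),1]$. Thus $1/(m\kappa)\le\lambda^*\le\kappa$.

For $0\le\lambda\le(1-\epsilon/2)\lambda^*$, inserting a maximizer of (1) into (2) gives
$$f(\lambda)\ge\frac{\lambda^*-\lambda}{\kappa}\ge\frac{\epsilon}{2m\kappa^2}\ge\epsilon'(1+\lambda).$$
Hence $\hat f(\lambda)\ge0$ on this range. For $\lambda>\lambda^*$, we have $\hat f(\lambda)\le f(\lambda)<0$.

Bisect $[0,2\kappa]$, keeping $\hat f\ge0$ at the left endpoint and $\hat f<0$ at the right endpoint. This does not require $\hat f$ to be monotone or continuous. After $O(L_\kappa)$ evaluations, the interval has length at most $\epsilon/(2m\kappa)\le\epsilon\lambda^*/2$. Its right endpoint exceeds $(1-\epsilon/2)\lambda^*$, so its left endpoint $\hat\lambda$ is at least $(1-\epsilon)\lambda^*$.

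At $\hat\lambda$, (14) gives $\mathrm{Tr}[W^T(S_p-\hat\lambda S_l)W]\ge0$. This is the middle inequality of (16), and the last one follows from (1). ■

### C. Singularity Case

Theorem 2 makes no rank assumption, and Theorem 3 allows $S_l(\alpha)$ to have a null space of dimensionality below $d$. For a larger null space, a common remedy is to replace $S_l$ by $S_l+\nu I$ with $\nu>0$. This changes $f(\lambda)$ into $f(\lambda)-\lambda\nu d$. Thus $\hat f(\lambda)-\lambda\nu d$ satisfies (14) for the regularized problem, for all $\nu$ at once. The ridge weight need not be counted among the $s$ parameters of the model.

## IV. DISCUSSION

### A. ITR and DNM

Every ITR or DNM update is at most $\lambda^*$. By (16), the new update is therefore at least $1-\epsilon$ times the value reached by any number of their steps.

One might try to obtain a global model by storing several DNM decompositions and reusing them at other parameter values. The zero of (3) is the trace ratio of $d$ vectors from one orthonormal basis, so the following result limits this approach.

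*Theorem 4:* For $m\ge s+1$, there is a family of degree two in which every pair $(\alpha,1)$ is $m$-admissible and the following holds. If a collection of orthonormal bases contains, for every $\alpha$, a vector with trace ratio at least $(1-\epsilon)\lambda^*(\alpha,1)$, then it has at least $c\,\epsilon^{-s/2}$ bases. Here $c>0$ depends only on $s$.

*Proof:* Let $v(\alpha)=(1,\alpha_1,\dots,\alpha_s,0,\dots,0)^T$, $S_p=vv^T/(s+1)$, and $S_l=I/m$. A unit vector $w$ has ratio $\lambda^*\langle w,v\rangle^2/\|v\|^2$.

If this ratio is at least $(1-\epsilon)\lambda^*$, the first $s+1$ coordinates of $w$ have squared norm at least $1/2$. An orthonormal basis has at most $2(s+1)$ such vectors. Each of them serves a set of parameters of diameter $O(\sqrt\epsilon)$, because the map from $\alpha$ to the line through $v(\alpha)$ is bi-Lipschitz on the cube. Comparing volumes proves the claim. ■

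Reusing DNM bases thus needs a power of $1/\epsilon$ many decompositions in the worst case, whereas the cost in Theorem 3 is polylogarithmic in $1/\epsilon$.

### B. Parametric Eigenvalue Solvers

Subspace methods approximate an extreme eigenvalue over a parameter domain [17], [18]. Taylor and Chebyshev methods follow eigenpairs where they are smooth [19], [20]. We are not aware of a bound for these methods that covers all eigenvalues of a family in several variables, without gaps, with polylogarithmic dependence on the accuracy.

Storing the characteristic polynomial does not give Theorem 2 directly either. It has of the order of $m^{s+2}$ coefficients, so reading them at a new parameter value is no cheaper than a decomposition.

### C. Space Partitioning

The shape of our tree comes from computational geometry. Hierarchical cuttings [21] and polynomial partitions [22]–[24] divide $k$-dimensional space into about $r^k$ cells, each meeting about a $1/r$ fraction of a given set of low-degree surfaces. Forster's rescaling has also been used for point location [25].

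The eigenvalue surfaces of $K$, however, generally form a single hypersurface of degree at least $m$, and we need to reduce the size of a matrix. Lemma 3 supplies the missing count, with the dimension of a subspace in place of the number of surfaces.

## V. CONCLUSION

We have replaced the first-order eigenvalue model of DNM by a model that is uniformly accurate over a polynomial family of TR problems, with the degree and the number of parameters fixed. After randomized preprocessing, one update of almost linear cost gives the optimum value within a factor $1-\epsilon$ for any admissible parameter value and dimensionality. For one tuning parameter, the preprocessing exponent is arbitrarily close to that of a single DNM step. The polylogarithmic factors are large, and we make no claim about practical speed or floating-point stability.
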